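# Lower Bounds for Minimizing Sums of Truncated Squared Distances, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Jiang minimize a sum of $n$ truncated quadratic functions in a fixed dimension $d$ by visiting all $O(n^d)$ pieces cut out by the truncation boundaries. We show that little can be saved even when every function is an unweighted squared distance to a point. Equal truncation levels give the skipped mean and the Epanechnikov kernel density estimate. In this case the largest possible number of strict local minima is $\Theta(n^d)$ for even $d$, and is within a polylogarithmic factor of $n^d$ for odd $d$. In the plane, points on six rays already give order $n^2$ local minima. When the levels may vary in an arbitrarily short fixed interval, the Strong Exponential Time Hypothesis rules out running time $O(n^{d-\varepsilon})$ for every $d\ge2$. Under that hypothesis, the exponent of the $O(n^2\log n)$ planar algorithm is therefore optimal. For exactly equal levels and $d\ge3$, the hypothesis rules out time $O(n^{d-1-\varepsilon})$.

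## 1 Introduction

Truncating a convex loss limits the influence of outliers, at the price of a non-convex objective function. Liu and Jiang (2019) observed that the global minimum can still be found in low dimensions, by solving one convex problem for each piece of the partition formed by the truncation boundaries. For $n$ quadratic functions in the plane this takes $O(n^2\log n)$ time, and in dimension $d$ there are $O(n^d)$ pieces to visit. Lauer (2018) gives related exact algorithms for regression. The NP-hardness proofs of Liu and Jiang (2019) and Barratt et al. (2020) let the dimension grow, so they do not say whether this enumeration is wasteful when $d$ is fixed.

In this paper, we examine that question for the simplest instances,
$$
F(x)=\sum_{i=1}^n\min\{\|x-p_i\|^2,\lambda_i\},\qquad x\in R^d. \tag{1}
$$
Here one might expect large savings. A piece contains a strict local minimum only if it contains the centroid of its own untruncated points. For the analogous planar problem in particle physics, Salam and Soyez (2007) estimate that only $O(n)$ pieces pass this test on average.

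Known examples with many local optima use freedom that (1) lacks. Améndola et al. (2020) obtain order $n^d$ modes from $n$ Gaussian densities by flattening them onto different hyperplanes. Edelsbrunner et al. (2013) obtain about $n^{1.26}$ modes from congruent isotropic Gaussians, in a dimension that grows with $n$; see Nguyen (2026) for recent bounds. Hardness results for robust regression (Price et al., 2022) and for mode finding with the box kernel (Luo et al., 2023) concern other objective functions. For (1) in fixed dimension, we know of no earlier lower bound with exponent above one, either on the number of local minima or on the running time.

We prove two main results for fixed $d\ge 2$.

1. With all $\lambda_i=1$ and $d$ even, $F$ can have order $n^d$ strict local minima, each within $O(1/n)$ of the global minimum in value. A constant fraction of all pieces then contains such a minimum. For odd $d$, the count and the accuracy hold up to polylogarithmic factors (Proposition 3.5).
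2. With $\lambda_i\in[1-\eta,1]$ for any fixed $\eta>0$, no algorithm finds $\min F$ to within $1/n$ in time $O(n^{d-\varepsilon})$, unless the Strong Exponential Time Hypothesis (SETH) fails (Proposition 3.9). With all $\lambda_i=1$ and $d\ge3$, the same holds with exponent $d-1-\varepsilon$ (Proposition 3.10).

Both results come from arranging the points so that $F$, whose range is of order $n$, varies by only about $1/n$ on a region of fixed size. Such a plateau must be densely filled with local minima, and a small modulation of it can encode a Boolean formula.

Section 2 describes three settings in which (1) arises. Section 3 gives the constructions and states the results, and Section 4 discusses what remains open. The proofs are in the supplementary materials.

## 2 Applications

### 2.1 Outlier detection in location models

Suppose that $p_i=x+\gamma_i+\epsilon_i$, where $\gamma_i\ne0$ marks an outlier, as in She and Owen (2011). Minimizing
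$$\sum_i\|p_i-x-\gamma_i\|^2+\lambda\sum_i1(\gamma_i\neq0)$$
over the $\gamma_i$ leaves (1) with $\lambda_i=\lambda$. Its minimizer is the multivariate skipped mean. Proposition 3.5 shows that this model, which has no covariates, can have $n^{d-o(1)}$ different sets of outliers that are locally optimal and almost tied.

### 2.2 Modes of density estimates and stable cones

When all $\lambda_i=1$, the function $n-F$ is proportional to the Epanechnikov kernel density estimate. Its modes are the points sought by mean shift clustering (Huang et al., 2018). Proposition 3.5 determines their largest possible number up to a constant factor in every even dimension.

Cone jet algorithms list all discs of a given radius whose center coincides with the axis of the particles inside. Salam and Soyez (2007) do this in $O(n^2\log n)$ time. In the variant where the axis is the centroid, Example 3.4 shows that the list can have order $n^2$ entries, even for particles of equal weight.

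### 2.3 Differential gene expression

Section S1.1 of Liu and Jiang (2019) reduces the normalization of RNA sequencing data from $d+1$ groups to a sum of truncated quadratics in $d$ variables, one for each gene. If the genes have equal variances, all these quadratics have the same Hessian. A linear change of variables then gives (1), with $\lambda_i$ the tuning parameter of gene $i$. Proposition 3.9 applies even when these parameters nearly agree.

## 3 Methods

### 3.1 Notations

The dimension $d\ge2$ is fixed, and implied constants may depend on it. Each summand of (1) is a *term*, with *center* $p_i$ and *level* $\lambda_i$. It is often convenient to maximize
$$G(x)=\sum_i(\lambda_i-\|x-p_i\|^2)_+=\sum_i\lambda_i-F(x).$$

A *piece* consists of all $x$ that share the same index set $I(x)=\{i:\|x-p_i\|^2\le\lambda_i\}$. Since $n$ polynomials of bounded degree on $R^d$ have $O(n^d)$ sign patterns (Pollack and Roy, 1993), there are $O(n^d)$ pieces.

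For a nonempty index set $I$ with centroid $\bar p_I$, write
$$
F_I(x)=\sum_{i\in I}\|x-p_i\|^2+\sum_{i\notin I}\lambda_i=v_I+|I|\,\|x-\bar p_I\|^2. \tag{2}
$$
Then $F_I\ge F$, with equality at $x$ when $I=I(x)$. A strict local minimizer $x$ of $F$ is thus a strict local minimizer of $F_{I(x)}$, which forces $I(x)\neq\emptyset$ and $x=\bar p_{I(x)}$. Each piece therefore contains at most one strict local minimizer, and there are $O(n^d)$ in total.

We call $I$ *stable* if $\|p_i-\bar p_I\|^2<\lambda_i$ for $i\in I$ and $\|p_i-\bar p_I\|^2>\lambda_i$ for $i\notin I$. In that case $F=F_I$ near $\bar p_I$, so $\bar p_I$ is a strict local minimizer.

### 3.2 The general principle

The next proposition turns flatness into a count of local minima. Its proof moves one point at a time, as in Hartigan's (1975) method for $k$-means. Huang et al. (2018) use the same gain from adding a boundary point in their analysis of mean shift.

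**Proposition 3.1.** *Let all $\lambda_i\in[1/2,1]$, let $\kappa,r\in(0,1]$, and let $1/n\le\delta\le\kappa r/18$. Suppose that on a closed ball $B$ of radius $r$ we have $G\ge\kappa n$ and $\max_BF-\min_BF\le\delta$. Then $B$ contains the centroids of at least $(\kappa r/(6\delta))^d$ stable sets.*

### 3.3 Construction for equal truncation levels

A uniform continuous distribution of centers would make $G$ constant. To use Proposition 3.1 with $\delta$ of order $1/n$, we need $n$ centers that reproduce this constant with relative error $O(n^{-2})$. Quadrature along a line has that accuracy, so we place the centers on a few lines.

**Definition 3.2.** A set $E$ of $K$ unit vectors is a *design of order $D$* if, for all $x\in R^d$ and $0\le j\le D$, the function $e\mapsto(e^Tx)^{2j}$ has the same average over $E$ as over the unit sphere. Put $R=5/4$. The *star* with parameters $(E,m)$ consists of the $n=2Km$ terms with level $1$ and centers
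$$\pm t_je,\qquad e\in E,\quad t_j=R\left(\frac{j-1/2}{m}\right)^{1/d},\quad j=1,\dots,m .$$

Bondarenko et al. (2013) proved that for every $t\ge1$ there is a set of $O(t^{d-1})$ unit vectors in $R^d$ on which every polynomial of degree at most $t$ has its spherical average. Designs of order $D$ therefore exist with $K=O(D^{d-1})$.

**Proposition 3.3.** *Consider a star whose design has order $D\ge d/2+1$. There are numbers $G_0=2nR^{-d}/(d+2)+O(K)$ and*
$$\delta_0=\begin{cases}O(K^2/n),& d\text{ even},\\ O(K^2/n+3^{-D}n),& d\text{ odd},\end{cases}$$
*such that $G(x)\le G_0+\delta_0$ for $\|x\|\le1/2$, and $G(x)\ge G_0-\delta_0$ for $\|x\|\le1/4$.*

In even dimension this rests on an exact identity for chords through a point. It is a relative of the chord identity behind the pizza theorem (see Mabry and Deiermann, 2009), and is easy to check in the plane.

**Example 3.4.** Let $d=2$, and let $E$ span three lines at angles of $60^\circ$. The star has $m$ points on each of six rays, at distances $\frac54\sqrt{(j-1/2)/m}$ from the origin. For $s=\|x\|^2<1$ and $b=e^Tx$,
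$$\int_{-\infty}^\infty(1-\|x-te\|^2)_+|t|\,dt=\tfrac12(1-s)^2+2b^2(1-s)+\tfrac43b^4 .$$
Over the three directions, $\sum b^2=3s/2$ and $\sum b^4=9s^2/8$, so $E$ has order $2$. The three integrals add up to
$$\tfrac32(1-s)^2+3s(1-s)+\tfrac32s^2=\tfrac32,$$
which does not depend on $x$. By Propositions 3.1 and 3.3, this star has order $n^2$ strict local minima.

Designs of larger order also put the plateau at the level of the global minimum. This gives the first main result.

**Proposition 3.5.** *Let $\ell_n=1$ for even $d$ and $\ell_n=(\log n)^{2d-2}$ for odd $d$. There are constants $c,C>0$, depending only on $d$, with the following property. For every sufficiently large $n$ there are $n$ distinct points in $R^d$ for which*
$$F(x)=\sum_{i=1}^n\min\{\|x-p_i\|^2,1\}$$
*has at least $c(n/\ell_n)^d$ strict local minimizers, each with value at most $\min F+C\ell_n/n$. In particular, for even $d$ the largest possible number of strict local minimizers is $\Theta(n^d)$.*

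### 3.4 Extension to nearly equal truncation levels

Fix $\eta>0$ and a rational $\beta$ with $0<\beta\le\min\{\eta/15,\,10^{-4}/d\}$. The inversion
$$y=2x/\|x\|^2$$
turns spheres through the origin into hyperplanes. Using such spheres, all of radius close to $1$, we can build a plateau and add to it a prescribed function of one linear form in $y$.

**Proposition 3.6.** *Let $u_1,\dots,u_d$ be an orthonormal basis, and write $\sigma_l=u_l^Ty$. Let $1\le a<a'\le1+6\beta$. Let $h$ be a $C^2$ function that vanishes on $(-\infty,a]$ and satisfies $|h''|\le1/2$. Let $Q\ge8d/\beta$ be an integer, and put $M=2Q/(da^2)$. There is a family of between $Q$ and $2Q$ terms, with levels in $[1-14\beta,1]$ and centers of norm at most $2$, whose function $G$ has the following properties.*

*(i) If $x\neq0$ and all $\sigma_l\in[a,a']$, then $G(x)\ge Q+M\|x\|^2h(\sigma_1)-8d/Q$.*

*(ii) For every $x$, either $G(x)\le Q-Q/(2d)$, or $1/(4d)\le\|x\|^2\le9/d$ and*
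$$G(x)\le Q+M\|x\|^2\Big\{h(\sigma_1)-\frac14\sum_{l=1}^d\operatorname{dist}(\sigma_l,[a,a'+\beta/2])^2\Big\}.$$

We call such a family a *block*.

**Example 3.7.** Take $h=0$ and $[a,a']=[1,1+6\beta]$. Then $G\le Q$ everywhere, and $G\ge Q-8d/Q$ on a ball that does not depend on $Q$. By Proposition 3.1, the block has order $Q^d$ strict local minima. Thus no logarithm is lost in odd dimension once the levels may vary in $[1-\eta,1]$.

### 3.5 Time complexity analysis

SETH (Impagliazzo and Paturi, 2001) states that there is no $\varepsilon'>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $N$ variables can be decided in time $O(2^{(1-\varepsilon')N})$. We measure time on a word RAM, and all inputs to (1) are rational numbers with $O(\log n)$ bits.

We first represent a formula by a trigonometric polynomial with few terms. The use of the Chinese remainder theorem to encode satisfiability in sparse polynomials goes back to Plaisted (1984).

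**Proposition 3.8.** *Fix positive integers $k$ and $L$. From a $k$-CNF formula with $N$ variables, one can compute in time $N^{O(1)}2^{2kN/(dL)}$ a function*
$$T(y)=\sum_{r=1}^Sc_r\cos(2\pi\xi_r^Ty+\theta_r),\qquad S\le N^{O(1)}2^{2kN/(dL)},$$
*that has a zero if the formula is satisfiable, and is at least $1$ everywhere otherwise. Here $c_r\in[0,1]$ and $\theta_r/(2\pi)$ are rational, $\xi_r\in Z^d$, and $\|\xi_r\|\le kW$ for an integer $W=\Theta(2^{N/d})$.*

Giving each cosine its own block yields the second main result.

**Proposition 3.9.** *Assume SETH, and fix $d\ge2$, $\eta>0$ and $\varepsilon>0$. No algorithm computes $\min F$ with additive error at most $1/n$ in time $O(n^{d-\varepsilon})$ on all instances of (1) with $\lambda_i\in[1-\eta,1]$.*

The same bound applies to finding a global minimizer, since $F$ can then be evaluated there in nearly linear time. One more coordinate makes the levels exactly equal.

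**Proposition 3.10.** *Assume SETH, and fix $d\ge3$ and $\varepsilon>0$. No algorithm computes $\min F$ with additive error at most $1/n$ in time $O(n^{d-1-\varepsilon})$ on all instances of (1) with $\lambda_i=1$.*

## 4 Discussion

The cost of enumerating pieces is not caused by elongated ellipses, unequal weights or high-precision input. It is already present for unweighted squared distances with nearly equal levels. Under SETH, the planar algorithm of Liu and Jiang (2019) cannot be improved by any fixed power of $n$, even on these instances. With no complexity assumption, Example 3.4 shows that listing all local minima of the planar skipped mean requires order $n^2$ time.

Two gaps remain for exactly equal levels. First, we do not know whether order $n^d$ local minima are possible for odd $d\ge3$. Our construction loses a logarithmic factor because a square root, which cancels in even dimension, survives in odd dimension. Second, the exponent in Proposition 3.10 is $d-1$, which says nothing in the plane. We do not know whether the planar skipped mean can be computed in time $O(n^{2-\varepsilon})$.

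# Supplementary Materials

## S1 Proofs

### Proof of Proposition 3.1

Let $B'$ be the ball concentric with $B$ of radius $r/2$. We show that every $x\in B'$ is within $3\delta/\kappa$ of the centroid of a stable set. These centroids lie in $B$, and comparing volumes gives the stated count.

**The initial set.** Put $I_0=I(x)$. Each term contributes at most $1$ to $G$, so $|I_0|\ge\kappa n$. Move from $x$ toward $\bar p_{I_0}$ by the distance $s=\min\{\|x-\bar p_{I_0}\|,r/2\}$. This stays in $B$ and, by (2), lowers $F_{I_0}$ by at least $\kappa ns^2$. Since $F\le F_{I_0}$ with equality at $x$, it lowers $F$ by at least as much. Hence $s\le\sqrt{\delta/(\kappa n)}\le\delta/\kappa<r/2$, and so
$$\|x-\bar p_{I_0}\|\le\delta/\kappa,\qquad v_{I_0}\le F(x).$$

**One step.** Suppose that $I$ is not stable and $k=|I|\ge2$. Choose an index $i$ that violates stability, and put $a=\|p_i-\bar p_I\|$.

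- If $i\in I$, then $a^2\ge\lambda_i\ge1/2$. Removing $i$ moves the centroid by $a/(k-1)$ and lowers $v_I$ by $\frac{k}{k-1}a^2-\lambda_i\ge a^2/(k-1)$.
- If $i\notin I$, then $a^2\le\lambda_i\le1$. Adding $i$ moves the centroid by $a/(k+1)$ and lowers $v_I$ by $\lambda_i-\frac{k}{k+1}a^2\ge\lambda_i/(k+1)$.

In both cases the decrease is at least $1/(2n)$, and the centroid moves by at most twice the decrease.

**Iteration.** Repeat this step to obtain $I_0,I_1,\dots$. Suppose that the centroids of $I_0,\dots,I_t$ lie in $B$. Then
$$v_{I_t}\ge F(\bar p_{I_t})\ge F(x)-\delta\ge v_{I_0}-\delta .$$
It follows that
$$t\le2n\delta,\qquad \|\bar p_{I_t}-x\|\le\delta/\kappa+2\delta\le3\delta/\kappa,\qquad |I_t|-1\ge\kappa n-3n\delta\ge\kappa n/2 .$$
Every point indexed by $I_t$, and every point that could be added next, lies within distance $1$ of $B$. A further step therefore has $a\le3$, and moves the centroid by at most $6/(\kappa n)\le6\delta/\kappa$. The new centroid is within $9\delta/\kappa\le r/2$ of $x$, so it lies in $B$.

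By induction the displayed bounds hold throughout. The process thus stops at a stable set whose centroid is within $3\delta/\kappa$ of $x$. ∎

### Proof of Proposition 3.3

Throughout, $\|x\|\le1/2$. For a unit vector $e$, put $b=e^Tx$ and $c=1-\|x\|^2$, so that $1-\|x-te\|^2=c+2bt-t^2$. Define
$$g(x,e)=\int_{-\infty}^{\infty}(c+2bt-t^2)_+|t|^{d-1}\,dt .$$

**Averaging over directions.** By polar coordinates, the spherical average of $g(x,\cdot)$ is a constant multiple of $\int_{R^d}(1-\|x-p\|^2)_+\,dp$. It is therefore independent of $x$. Setting $x=0$ shows that it equals $\gamma=4/(d(d+2))$.

Let $w=\sqrt{b^2+c}$. The roots of $c+2bt-t^2$ are $b-w<0<b+w$, so
$$g=P(b+w)+(-1)^dP(b-w),\qquad P(t)=\frac{ct^d}{d}+\frac{2bt^{d+1}}{d+1}-\frac{t^{d+2}}{d+2}.$$
Using $w^2=b^2+c$, write $P(b\pm w)=U\pm wV$. Here $U$ and $V$ are polynomials in $(b,c)$, of degrees at most $d+2$ and $d+1$ in $b$. The substitution $t\to-t$ shows that $g$ is even in $b$.

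If $d$ is even, then $g=2U$ is a polynomial in $b^2$ of degree at most $d/2+1\le D$, with coefficients that do not depend on $e$. Its average over $E$ is exactly $\gamma$.

If $d$ is odd, then $g=2\sqrt c\,(1+b^2/c)^{1/2}V$. The factor $V$ is bounded, and is a polynomial in $b^2$ of degree at most $(d+1)/2$. Since $b^2/c\le1/3$, truncating the binomial series approximates $g$ to within $O(3^{-D})$ by a polynomial in $b^2$ of degree at most $D$. Thus
$$
\frac1K\sum_{e\in E}g(x,e)=\begin{cases}\gamma,&d\text{ even},\\ \gamma+O(3^{-D}),&d\text{ odd}.\end{cases} \tag{S1}
$$

**Summing along a line.** Let $\psi$ be continuous and piecewise smooth on $[0,1]$, with $\psi'$ of bounded variation. Two integrations by parts on each subinterval give the midpoint bound
$$
\Big|\sum_{j=1}^m\psi\Big(\frac{j-1/2}m\Big)-m\int_0^1\psi\Big|\le\frac{\operatorname{Var}(\psi')}{8m}, \tag{S2}
$$
where $\operatorname{Var}$ denotes total variation. We apply it to
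$$\psi(u)=(c+2bt-t^2)_++(c-2bt-t^2)_++2t^2,\qquad t=Ru^{1/d}.$$
For $t\le1/2$ we have $\|x\pm te\|\le1$, so $\psi=2c$ is constant. For $t\ge1/2$, the first two derivatives of $t$ with respect to $u$ are bounded. Also, $\psi$ is piecewise quadratic in $t$, with bounded coefficients and at most two breakpoints. Hence $\operatorname{Var}(\psi')=O(1)$.

Sum (S2) over $E$ and subtract the added terms $2t^2$. Since $du=dR^{-d}t^{d-1}dt$, we obtain
$$G(x)=mdR^{-d}\sum_{e\in E}g_R(x,e)+\Delta+O(K/m).$$
Here $g_R$ is the integral defining $g$, restricted to $[-R,R]$, and
$$\Delta=2K\Big(m\int_0^1R^2u^{2/d}du-\sum_jt_j^2\Big).$$
The number $\Delta$ does not depend on $x$, and it is $O(K)$ because $u^{2/d}$ is monotone.

We have $g_R\le g$, with equality when $\|x\|\le R-1=1/4$. The proposition now follows from (S1), with $G_0=mKdR^{-d}\gamma+\Delta$ and $K/m=2K^2/n$. ∎

### Proof of Proposition 3.5

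We first control $G$ away from the origin. Along any sequence of stars with $D,m\to\infty$, the uniform distribution on $\pm E$ converges weakly to that on the sphere, because each fixed moment is eventually exact. The empirical distribution of the centers therefore converges to the uniform distribution on the ball $B_R$ of radius $R$ about the origin.

The functions $p\mapsto(1-\|x-p\|^2)_+$ are uniformly bounded and uniformly Lipschitz. Hence $G/(2Km)$ converges, uniformly in $x$, to
$$\bar G(x)=\frac1{\operatorname{vol}B_R}\int_{B_R}(1-\|x-p\|^2)_+\,dp .$$
This function is continuous and has compact support. It is smaller than $\bar G(0)$ whenever $\|x\|>1/4$, since part of the unit ball about $x$ then lies outside $B_R$.

Consequently, there is a constant $D_0\ge d/2+1$ such that every star with $D,m\ge D_0$ has $G(x)<G(0)$ for $\|x\|\ge1/2$. For such a star, Proposition 3.3 shows that $G$ is within $2\delta_0$ of its global maximum throughout the ball $\|x\|\le1/4$.

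Given a large $n$, take $D=\lceil D_0\rceil$ for even $d$ and $D=\lceil2\log_3n\rceil$ for odd $d$. Choose a design with $K=O(D^{d-1})$, and put $m=\lfloor n/(2K)\rfloor$. Then $\delta_0=O(\ell_n/n)$. Place the remaining $n-2Km$ centers far from the star and from each other, which changes neither the plateau nor $\max G$.

Proposition 3.1 applies with $r=1/4$, $\kappa=R^{-d}/(d+2)$ and $\delta=\max\{2\delta_0,1/n\}$. It gives the required minimizers. Stability is an open condition and all values depend continuously on the centers, so a small perturbation makes the centers distinct. The matching upper bound was given in Section 3.1. ∎

### Proof of Proposition 3.6

The block consists of one *chain* of terms for each $u_l$, together with $Q$ identical *anchor* terms. Note that $Q/d\le M\le2Q/d$, so $2/M\le\beta/4$.

**The chains.** We describe the chain for $u=u_1$, and write $\sigma=\sigma_1$. The other chains are built in the same way with $h$ replaced by $0$.

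Put $\rho=1+h''\in[1/2,3/2]$. Define $a=s_0<s_1<\cdots$ and $t_1,t_2,\dots$ by
$$M\int_{s_{j-1}}^{s_j}s\rho(s)\,ds=1,\qquad t_j=M\int_{s_{j-1}}^{s_j}\rho(s)\,ds .$$
Stop at any index $J$ within distance $1$ of $M\int_a^{a'+\beta/4}s\rho(s)\,ds$. Then:

- $a'\le s_J\le a'+\beta/2\le1+7\beta$;
- each interval $[s_{j-1},s_j]$ has length between $1/(2M)$ and $2/M$, so $J\le14\beta M$;
- $1/t_j\in[s_{j-1},s_j]$, so $t_j^2\in[1-14\beta,1]$.

The $j$th term of the chain has center $t_ju$ and level $t_j^2$. For $x\neq0$,
$$
t_j^2-\|x-t_ju\|^2=\|x\|^2(t_j\sigma-1)=M\|x\|^2\int_{s_{j-1}}^{s_j}(\sigma-s)\rho(s)\,ds. \tag{S3}
$$
Taking the positive part commutes with this integral unless $s_{j-1}<\sigma<s_j$. For that one index, moving the positive part inside the integral increases the result by at most $2\|x\|^2/M$. The chain's contribution to $G$ therefore lies between $M\|x\|^2H(\sigma)-2\|x\|^2/M$ and $M\|x\|^2H(\sigma)$, where
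$$H(\sigma)=\int_a^{s_J}(\sigma-s)_+\rho(s)\,ds .$$
Since $h(a)=h'(a)=0$ and $\rho\ge1/2$, Taylor's formula gives
$$
H(\sigma)\le\tfrac12(\sigma-a)^2+h(\sigma)-\tfrac14\operatorname{dist}(\sigma,[a,s_J])^2 \tag{S4}
$$
for all $\sigma$, with equality on $[a,s_J]$.

**The anchors.** Each anchor has level $1$ and center $z=\frac{2}{da}\sum_lu_l$. Since $\sum_l\sigma_l^2=4/\|x\|^2$,
$$
\frac M2\|x\|^2\sum_l(\sigma_l-a)^2=\frac M2\Big(4-4a\sum_lu_l^Tx+da^2\|x\|^2\Big)=Q\|x-z\|^2. \tag{S5}
$$
The anchors contribute $Q(1-\|x-z\|^2)_+$ to $G$, which cancels this quadratic near $z$. The chains have at most $14\beta dM\le Q/(2d)$ terms in total, so the block has the stated size.

**Property (i).** If all $\sigma_l\in[a,a']$, then $\|x\|^2=4/\|y\|^2\le4/d$. The errors of the $d$ chains thus total at most $8/M\le8d/Q$. The claim follows from equality in (S4) and from (S5).

**Property (ii).** If $\|x-z\|^2\ge1/d$, the anchors contribute at most $Q-Q/d$ and the chains at most $Q/(2d)$. This is the first alternative. Otherwise, $1.5/\sqrt d\le\|z\|\le2/\sqrt d$ gives $1/(4d)\le\|x\|^2\le9/d$. The second alternative then follows from (S4) and (S5). ∎

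### Proof of Proposition 3.8

We may assume that the clauses are distinct, so there are $N^{O(1)}$ of them. Split the variables into $dL$ groups of size at most $b=\lceil N/(dL)\rceil$, indexed by $(l,j)$ with $l\le d$ and $j\le L$.

By Bertrand's postulate there are primes $q_j\in(2^{b+j-1},2^{b+j})$, and trial division finds them within the stated time. Put $W=\prod_jq_j=\Theta(2^{N/d})$. Through its last binary digits, each residue $a\in\{0,\dots,q_j-1\}$ specifies an assignment to group $(l,j)$. Every assignment occurs.

Consider the normalized Fejér kernel
$$\Phi_q(t)=\Big|\frac1q\sum_{\nu=0}^{q-1}e^{2\pi i\nu t}\Big|^2=\sum_{|\nu|<q}\frac{q-|\nu|}{q^2}e^{2\pi i\nu t}.$$
It is nonnegative, it equals $1$ at the integers, and $\sum_{a=0}^{q-1}\Phi_q(t-a/q)=1$ for every $t$.

Given $y\in R^d$, choose a residue independently for each group $(l,j)$, taking $a$ with probability $\Phi_{q_j}((Wy_l-a)/q_j)$. Let $T(y)$ be the expected number of clauses violated by the resulting assignment.

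If the formula is unsatisfiable, then $T\ge1$ everywhere. If it is satisfiable, fix residues that specify a satisfying assignment. By the Chinese remainder theorem, we can choose $y$ so that each $Wy_l$ is an integer with the required residues. That assignment then has probability one, and $T(y)=0$.

Finally, let $q=\max_jq_j$. A clause involves at most $k$ groups, so its probability of violation is a sum of at most $q^k$ products of at most $k$ kernels. Expanding these products and taking real parts gives at most $(2q^2)^k$ cosines of the required form. Each frequency is a sum of at most $k$ vectors $\nu(W/q_j)e_l$ with $|\nu|<q_j$, where $e_l$ is a coordinate vector. It is therefore integral and has norm at most $kW$. ∎

### Proof of Proposition 3.9

Suppose that such an algorithm exists, with $\varepsilon<1$ without loss of generality. Fix $k$ and an integer $L\ge8kd^2/\varepsilon$, and let $T$ be given by Proposition 3.8. Constants may now depend on $d,\beta,k$ and $L$. Put
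$$Y_0=[1+3\beta,1+4\beta]^d,\qquad Y=[1+2\beta,1+5\beta]^d .$$

**Aligning the frequencies.** Let $v(j)=(1,j,\dots,j^{d-1})^T$ and $\Gamma=d(1+dS)^{d-1}$. For $\xi\ne0$, at most $d-1$ integers $j\in[1,dS]$ satisfy $|v(j)^T\xi|<\|\xi\|/\Gamma$. Indeed, for any $d$ distinct integers in this range, the absolute coefficients of each Lagrange basis polynomial sum to at most $(1+dS)^{d-1}$. If all $d$ satisfied the inequality, interpolation would give $\|\xi\|_1<\|\xi\|$.

Trying all $j$ therefore finds $v=v(j)$ with $|v^T\xi_r|\ge\|\xi_r\|/\Gamma$ for every $r$. Put $\tau=\beta/(2\sqrt d)$, and let $B$ be the matrix with columns
$$\beta^{-1}\lceil\Gamma/\tau\rceil v,\quad\beta^{-1}e_2,\quad\dots,\quad\beta^{-1}e_d .$$
It is triangular with diagonal entries at least $1/\beta$, so $BY_0$ covers $R^d$ modulo $Z^d$. As $T$ is periodic, $T(By)$ takes every value of $T$ on $Y_0$.

Each nonzero $B^T\xi_r$ makes an angle of at most $\tau$ with $e_1$ or $-e_1$. Changing the sign of a cosine's argument where needed, we can write
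$$T(By)=\sum_{r=1}^Sc_r\cos(\omega_ru_{r1}^Ty+\theta_r).$$
Here $u_{r1}$ is a unit vector at angle at most $\tau$ from $e_1$, taken to be $e_1$ if $\xi_r=0$. Moreover, $0\le\omega_r\le\omega$ for an integer $\omega$ with $S\le\omega=O(S^{2d-2}W)$.

The plane rotation taking $e_1$ to $u_{r1}$ carries the standard basis to an orthonormal basis $u_{r1},\dots,u_{rd}$ with $\|u_{rl}-e_l\|\le\tau$. Since $\|y\|\le2\sqrt d$ on $Y$,
$$
|u_{rl}^Ty-y_l|\le\beta\qquad\text{for }y\in Y. \tag{S6}
$$

**The instance.** Fix a piecewise polynomial $C^2$ function $\chi$ with rational coefficients and values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[1+\beta,\infty)$. Put
$$h_r(s)=-Ac_r\chi(s)\cos(\omega_rs+\theta_r),\qquad A=c/\omega^2 .$$
For a sufficiently small rational constant $c>0$, we have $|h_r''|\le1/2$ and $6SA\le\beta^2/(64d^2)$. Let $Q$ be the least integer such that
$$Q\ge8d/\beta\qquad\text{and}\qquad \frac{QA}{2d^2}\ge\frac{20d^2(S+1)}{Q}.$$

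The instance is the union of $S+1$ blocks with this $Q$.

- Block $r\ge1$ has basis $(u_{rl})_l$, function $h_r$ and interval $[1,1+6\beta]$. For these blocks $M=2Q/d$.
- Block $0$ has the standard basis, $h=0$ and interval $[1+3\beta,1+4\beta]$.

The number of terms satisfies $Q\le n=O(S^{3/2}\omega)=O(S^{2d}W)$. Let $G$ refer to the whole instance, and put $G^*=(S+1)Q$.

**Satisfiable formulas.** Choose $y\in Y_0$ with $T(By)=0$, and set $x=2y/\|y\|^2$. By (S6), property (i) applies to every block, and all cutoffs equal $1$. Hence $\sum_rh_r(u_{r1}^Ty)=-AT(By)=0$, and
$$
\max G\ge G^*-8d(S+1)/Q. \tag{S7}
$$

**Unsatisfiable formulas.** By property (ii), block $0$ contributes at most $Q$ at any point. Every other block contributes at most $Q+18QA/d^2\le Q+5QA$. Fix $x$ and distinguish three cases.

1. The first alternative of (ii) holds for some block. Then $G(x)\le G^*-Q/(2d)+5SQA\le G^*-QA$.
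2. The second alternative holds for all blocks, and $y\notin Y$. Some $y_l$ is then at distance at least $\beta/2$ from $[1+3\beta,1+9\beta/2]$. Block $0$ contributes at most $Q-\beta^2Q/(64d^2)$, so again $G(x)\le G^*-QA$.
3. The second alternative holds for all blocks, and $y\in Y$. By (S6) all cutoffs equal $1$, so $G(x)\le G^*-(2Q/d)\|x\|^2A\,T(By)\le G^*-QA/(2d^2)$.

By the choice of $Q$,
$$
\max G\le G^*-20d^2(S+1)/Q. \tag{S8}
$$

**Precision and running time.** The bounds (S7) and (S8) differ by more than $16/n$. Each summand of $G$ is $2$-Lipschitz in its center and $1$-Lipschitz in its level. Rounding these to within $n^{-3}$ changes $G$ by $O(n^{-2})$ uniformly. The rounded numbers have $O(\log n)$ bits, and the levels can be kept in $[1-\eta,1]$.

The integrals that define $J$, $s_j$ and $t_j$ have closed forms in polynomials, sines and cosines. The equation $M\int_a^{s_j}s\rho(s)\,ds=j$ has a left side with derivative at least $M/2$, and can be solved by bisection. Each rounded term is therefore computable in time $N^{O(1)}$.

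Since $\min F=\sum_i\lambda_i-\max G$, the assumed algorithm decides satisfiability. We have
$$n\le N^{O(1)}2^{(1+4kd/L)N/d},$$
and a bound of the same form holds for the time to build the instance. Also $d-\varepsilon>1$ and $(1+4kd/L)(1-\varepsilon/d)\le1-\varepsilon/(2d)$. The total time is thus $O(2^{(1-\varepsilon/(3d))N})$. The exponent does not depend on $k$, which contradicts SETH. ∎

### Proof of Proposition 3.10

We convert the unrounded instance of the preceding proof, in dimension $d\ge2$, into an instance in dimension $d+1$ with all levels equal to $1$. Replace each term $(p_i,\lambda_i)$ by the two terms with level $1$ and centers $(p_i,\pm\zeta_i)$, where $\zeta_i=\sqrt{1-\lambda_i}\le\sqrt{14\beta}$. Write $\tilde G(x,w)$ for the new function, with $w\in R$. Since $\tilde G(x,0)=2G(x)$, the bound (S7) holds for $\tilde G/2$.

We claim that each converted block satisfies property (ii) for $\tilde G/2$, with $d^2/(8Q)$ added to the bound. Consider one block, with anchor center $z$. If $\|x-z\|^2+w^2\ge1/d$, the first alternative holds by the same count as before.

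Otherwise, $\|x-z\|^2<1/d$, so the original block satisfies the second alternative at $x$. The new anchors contribute twice their former amount, minus $2Qw^2$. For a chain term, let $q_j$ be the quantity in (S3), and put $\mu=2\sqrt{14\beta}\,|w|$. Its two replacements contribute
$$\sum_\pm(q_j-w^2\pm2\zeta_jw)_+\le(q_j+\mu)_++(q_j-\mu)_+=2(q_j)_++(\mu-|q_j|)_+ .$$

Since $\|x\|^2\ge1/(4d)$ and $t_j\ge1/2$, the inequality $|q_j|<\mu$ implies $|\sigma-1/t_j|<8d\mu$. The point $1/t_j$ lies in $[s_{j-1},s_j]$, an interval of length at least $1/(2M)$. Hence at most $32dM\mu+2\le64Q\mu+2$ indices in each chain have $|q_j|<\mu$. For this block, therefore,
$$\tilde G(x,w)-2G(x)\le64dQ\mu^2+2d\mu-2Qw^2\le d|w|-Qw^2\le\frac{d^2}{4Q},$$
where the middle inequality uses $\beta\le10^{-4}/d$. This proves the claim.

The derivation of (S8) used the blocks only through property (ii). For an unsatisfiable formula it now gives
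$$\max\tilde G/2\le G^*-19d^2(S+1)/Q .$$
This is still more than $15/n$ below (S7). Round the centers as before, keeping all levels equal to $1$. An algorithm with running time $O(n^{d-\varepsilon})$ for equal levels in dimension $d+1$ would then contradict SETH. Renaming $d+1$ as $d$ completes the proof. ∎
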